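# A SQUARE-ROOT THRESHOLD FOR CAPABILITY DISCOVERY FROM POOLED SUMMARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator seeking a rare capability among $K$ groups of agents reads a public registry for free and pays to inspect members. A registry with one additive sketch per group grows at least linearly in $K$. We determine how small it can be when the groups' contributions are pooled. For capabilities of density $\beta$ in groups of size $K^{o(1)}/\beta$, the threshold is $(\beta^{-1}+\sqrt{K/\beta})\,K^{o(1)}$ bits for the entire collective. A polynomial factor above it, a single additive sketch saves a polynomial factor over blind search. Below it, every coordinator needs $\Omega(K/\beta)$ queries, as many as with no registry. The lower bound is unconditional and allows arbitrary decoding and adaptive queries. It covers every registry that is a locally updatable function of the population, and every registry built from adaptively chosen rounds of sums. As a consequence, inverting a random function on $N$ points with $S$ bits of such advice and $T=o(N)$ queries requires $S^2T=\Omega(N^2)$. This is the curve of Hellman's 1980 algorithm, whereas the known bound for general advice is $ST=\tilde\Omega(N)$.

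## 1 INTRODUCTION

Discovery in a large collective trades published information against direct contact. Anonymous (2026) formalize this trade-off for $K$ groups. Each group publishes an additive sketch of its members' capability labels, and a query reveals one random member of a chosen group. Their SIEVE algorithm finds capabilities of density $\beta$ using $O(\beta^{-2}\log K)$ coordinates per group. Their lower bound assumes one Gaussian readout per sketch, and they note that it fails for general decoders. They choose additive sketches because a change of membership can then be recorded locally.

Additivity permits a different design. The groups can add their sketches together, and the registry can keep only the total. A query then has a second use: the coordinator can subtract the revealed member from the total, which exposes information about groups it has never contacted. Lower bounds that treat each group separately no longer apply, and the registry may be useful with far less than one bit per group.

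We ask for the smallest locally updatable registry that saves queries at all. For $N$ individually visible entities in at least $\sqrt N$ groups, the answer is $N^{1/2+o(1)}$ bits. Our contributions are:

- **A model of pooled registries.** We define *reversible* registries. They include separate summaries, additive sketches over any finite abelian group, locally updatable functions of the population, and interactive aggregation with any number of rounds (Sec. 3).
- **An algorithm at the square root.** PEEL uses one additive sketch of about $n+\sqrt{Kn}$ bits for $K$ groups of size $n$. It finds the best entity while inspecting a polynomially small fraction of the collective (Sec. 4).
- **A matching lower bound.** Every reversible registry that permits discovery with $Q\le K/(2000\beta)$ queries has size
$$\Omega\Big(\frac1\beta+\sqrt{\frac K\beta}+\frac K{\sqrt{1+\beta Q}}\Big).$$
This is our main result, and it places no restriction on the coordinator (Sec. 5).
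- **Hellman's curve as a lower bound.** With one member per group, the last term gives $S^2T=\Omega(N^2)$ for function inversion with reversible advice (Sec. 5).

Sec. 2 reviews earlier work, Sec. 6 states what remains open, and the Appendix proves the supporting results.

## 2 RELATED WORK

Additive and mergeable sketches summarize changing data without revisiting it (Cormode & Muthukrishnan, 2005; Agarwal et al., 2013). Their size is usually measured against a decoder that sees only the sketch. A decoder that may also query the data belongs to the theory of systematic data structures; Garg et al. (2026) give a recent treatment.

Finding the entity with a given label is function inversion with preprocessing. Up to logarithmic factors, Hellman (1980) inverts random functions when $S^2T=N^2$, and Fiat & Naor (2000) invert all functions when $S^3T=N^3$. Golovnev et al. (2023) obtain savings for all functions once $S\gg\sqrt N$. Kuszmaul & Kuszmaul (2026) study dynamic inversion at very small query time. These methods follow chains of evaluations and need access to named entities. In the other direction, the known general bound is $ST=\tilde\Omega(N)$ (Yao, 1990; De et al., 2010). It does not exclude polylogarithmic advice with $o(N)$ queries, and a sufficiently strong improvement would yield new circuit lower bounds (Corrigan-Gibbs & Kogan, 2019).

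Two restricted lower bounds are closest to ours. Barkan et al. (2006) obtain Hellman's curve, up to logarithms, for schemes built from chains with hidden states; arXiv:2612.50195 studies a generalization of that model. Chawin et al. (2020) rule out polynomial savings in both resources when the advice is linear in the table of function values. A sum of codewords is linear in the *indicators* of those values, which is a weaker condition. Thm. 1 shows that their conclusion does not extend to it.

Our construction uses the induced matchings of Alon et al. (2012). Induced matchings were used to avoid interference by Birk et al. (1993) and to cancel it in coded caching by Shanmugam et al. (2017). Our lower bound borrows Hellinger information bounds (Bar-Yossef et al., 2004), the passage from transcripts to Hilbert space (Andoni et al., 2010), and the batching of inversion tasks (as in Chung et al., 2020). Its last steps use Markov type (Ball, 1992), the counting bound for filters (Carter et al., 1978), and expansion from random generators (Alon & Roichman, 1994).

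**Positioning of Our Work:** We restrict how the registry is maintained and leave the search arbitrary. In this model we raise the required size from polylogarithmic to $\sqrt N$, prove that the exponent is exact, and obtain Hellman's curve without assuming any chain structure.

## 3 PROBLEM FORMULATION

There are $K$ strata (groups) of $n$ members each, and $N=Kn$. Each member has a label in a finite set $\Sigma$. Write $X_c\in\Sigma^n$ for the labels of stratum $c$, and $X=(X_1,\dots,X_K)$. A task $\tau$ declares at most $A$ labels feasible and assigns each a quality in $[0,1]$. The *single-label task* $\tau_y$ has only $y$ feasible, with quality 1.

### 3.1 Strata Access and Registries

**Assumption 1 (Queries).** As in Anonymous (2026), each stratum has an independent, uniformly random order of its members. A query to a stratum reveals its next member and that member's label.

**Assumption 2 (Pooled Registry).** A value $Z(X)$ is published before the task is known and is free to read. The registry and the coordinator may share a random seed that is independent of the population, the task and the orders. Like a codebook, the seed is not counted in the size.

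**Definition 1 (Reversible Registry).** A registry is *reversible of size $s\ge1$* if, for every seed, $Z$ takes at most $2^s$ values and each value $z$ has the following description. There are a set $\Omega$ with $|\Omega|\le2^s$, states $\omega_{\rm in},\omega_{\rm out}\in\Omega$, and permutations $P_{c,x}$ of $\Omega$ such that
$$Z(X)=z\iff P_{K,X_K}\circ\cdots\circ P_{1,X_1}(\omega_{\rm in})=\omega_{\rm out}.\tag{1}$$
All of these objects may depend on $z$.

**Proposition 1.** *The following registries are reversible of size $s$.*

*(a) **Local updates.** $Z$ takes at most $2^s$ values, and whenever $X'$ differs from $X$ only in stratum $c$, the value $Z(X')$ is determined by $(Z(X),c,X_c,X'_c)$.*

*(b) **Rounds of sums.** $Z=(Z_1,\dots,Z_R)$, where $Z_j=\sum_c t_{j,c}(X_c;Z_1,\dots,Z_{j-1})$ for arbitrary maps $t_{j,c}$ into a finite abelian group $G_j$, and $\prod_j|G_j|\le2^s$.*

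The proof is in App. A.2. Case (a) includes separate summaries of total length $s$, and hence the registry of SIEVE at any finite precision. Bloom filters merged by OR are covered at the cost of a factor $O(\log K)$ in size, because the OR is determined by the integer sum.

### 3.2 Sketch Construction

We arrange the population in a table and store only sums of equally coloured cells. The colouring is a bipartite form of a construction of Alon et al. (2012).

**Lemma 1.** *For every $\gamma>0$ there is $\eta\in(0,1)$ such that, for all large $B$, some cells of $[B]\times[B]$ can be coloured with at most $B^{1+\gamma}$ colours so that:*

*(i) every column has at most $B^{1-\eta}$ uncoloured cells;*

*(ii) if distinct cells $(u,v)$ and $(u',v')$ have the same colour, then $(u',v)$ is uncoloured.*

App. A.3 gives a proof. Fix a failure probability $\delta$ and set $B=\min\{K,\lceil\sqrt N\rceil\}$. Divide the strata evenly into $B$ *blocks*, so that each block has at most $2N/B$ members. The seed is a uniformly random map $\mathrm{col}:\Sigma\to[B]$. A member of block $u$ with label $\sigma$ belongs to cell $(u,\mathrm{col}(\sigma))$.

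Let $p$ be the least prime above $\max\{N,|\Sigma|\}$, and view $\Sigma$ as a subset of $\mathbb F_p$. Define
$$w=\lceil12N/B^2+\log_2(B^2/\delta)\rceil,\qquad t_\sigma=(1,\sigma,\dots,\sigma^{2w-1})\in\mathbb F_p^{2w}.$$
Let $V_{u,v}$ be the sum of the codewords of the members of cell $(u,v)$. For each colour $j$, the registry stores
$$Z_j=\sum_{(u,v)\text{ of colour }j}V_{u,v}.\tag{2}$$
This sketch is additive over members. Adding or removing a member changes at most one $Z_j$.

**Lemma 2.** *For every population, with probability at least $1-\delta$, every cell has at most $w$ distinct labels. In that event $V_{u,v}$ determines the labels in cell $(u,v)$.*

The proof, in App. A.4, is the standard power-sum argument.

### 3.3 Success Criteria: Coordinator Goal, Budget, and Registry Size

We keep the goal of Anonymous (2026). Let $p_c(\theta)$ be the fraction of stratum $c$ that is feasible with quality at least $\theta$. Let $\theta_q^{(\beta)}$ be the largest $\theta\in[0,1]$ such that
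$$\frac1K\sum_c p_c(\theta)\mathbf 1\{p_c(\theta)\ge\beta\}\ge q.$$

**Definition 2.** A coordinator is *$(\tau,q,\beta,\delta)$-successful* if, on every population for which $\theta_q^{(\beta)}$ exists, it returns a feasible entity of quality at least $\theta_q^{(\beta)}$ with probability at least $1-\delta$. A registry is *decision sufficient with budget $Q$* for a task class if some coordinator is successful on each of its tasks with at most $Q$ expected queries.

For the rarest targets, $q=\beta/K$, search without a registry costs order $K/\beta$.

## 4 POOLED ELIMINATION AND EXACT LOOKUP ALGORITHM

PEEL (Alg. 1) reconstructs the columns that contain the task's labels. For each such column, it reads the blocks whose cells in that column are uncoloured (Line 3). Reading a block reveals its whole row. By Lem. 1(ii), these rows contain every term that must be removed from (2) to isolate the rest of the column (Line 4).

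**Algorithm 1** PEEL$(\tau)$

1. Fetch the registry $(Z_j)_j$.
2. **For** each feasible label $\sigma$, set $v=\mathrm{col}(\sigma)$ and perform Lines 3–5.
3. **Read:** for each $u$ with $(u,v)$ uncoloured, query all members of block $u$ and compute $V_{u,1},\dots,V_{u,B}$.
4. **Eliminate:** for each $u$ with $(u,v)$ of some colour $j$, obtain $V_{u,v}$ by subtracting the other cells of colour $j$ from $Z_j$.
5. **Decode:** use $V_{1,v},\dots,V_{B,v}$ to list the blocks that contain $\sigma$.
6. **Verify:** choose the best feasible label found, read one block listed for it, and return a member with that label. Declare failure if there is none.

## 5 THEORETICAL GUARANTEES

We first bound the resources of PEEL and then show that its size is essentially the least possible.

**Theorem 1 (PEEL Guarantees).** *Fix $\gamma>0$, let $\eta$ be as in Lem. 1, and let $K$ be large in terms of $\gamma$. The sketch (2) has size*
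$$O\big(K^\gamma(n+\sqrt N)\log(K/\delta)\log(N|\Sigma|)\big),$$
*and PEEL makes at most $4ANK^{-\eta/2}$ queries. For every population, with probability at least $1-\delta$, PEEL returns a feasible entity of maximum quality simultaneously for all tasks that have a feasible entity.*

*Proof.* The size is at most $2wB^{1+\gamma}\lceil\log_2p\rceil$. The stated bound follows from $N/B\le\max\{n,\sqrt N\}$ and $B\le\min\{K,2\sqrt N\}$.

PEEL reads at most $AB^{1-\eta}+1\le2AB^{1-\eta}$ blocks. Each has at most $2N/B$ members, and $B\ge\sqrt K$. This gives the query bound.

Suppose $(u,v)$ is coloured and $(u',v')$ is another cell of its colour. Then $(u',v)$ is uncoloured, so Line 3 has computed $V_{u',v'}$. Line 4 therefore recovers $V_{u,v}$ exactly. On the event of Lem. 2, which does not depend on the task, the lists in Line 5 are correct. □

**Theorem 2 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge100$, $\delta\le1/4$ and $|\Sigma|\ge K/\beta$, and let $1/\beta$ be an integer dividing $n$. Suppose a reversible registry of size $s$ is decision sufficient for the single-label tasks at $q=\beta/K$, with budget $Q\le K/(2000\beta)$. Then*
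$$s\ \ge\ c_0\Big(\frac1\beta+\sqrt{\frac K\beta}+\frac K{\sqrt{1+\beta Q}}\Big).$$

We derive this from the *opening game*. In this game $X_1,\dots,X_K$ are independent and uniform in $\Sigma^h$. A searcher receives $Z(X)$ and a label $y$. It adaptively *opens* at most $T$ strata, and opening $c$ reveals all of $X_c$. Its *score* is the probability that it opens $c$ when $c$ is uniform and $y$ is a uniformly chosen entry of $X_c$.

**Proposition 2.** *There is an absolute constant $c_1>0$ such that, if $Z$ is reversible of size $s$, the score is at least $\kappa$, and $1\le T\le\kappa K/2$, then*
$$s\ge c_1\kappa^4\max\{h,\ \sqrt{Kh},\ K/\sqrt T\}.$$

The proof is in App. A.5–A.8. It turns each search into a map from the states in (1) to a Hilbert space. Replacing a stratum's contents at random moves the image by squared distance $O(s/K)$, while a replacement containing the requested label moves it by a constant. We can therefore combine order $K/s$ replacements and still detect each of them. Doing so records order $Kh/s$ random labels in $2s$ bits, which forces $s^2=\Omega(Kh)$. Combining batches of order $K/T$ searches in a similar way forces $s^2=\Omega(K^2/T)$.

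*Proof of Theorem 2.* Put $k=1/\beta$. Divide each stratum into $k$ equal *cohorts*, and give each cohort an independent uniform label shared by its members. Choose a uniformly random target cohort, let $y$ be its label, and pose $\tau_y$. The benchmark $\theta_q^{(\beta)}$ exists, and success means returning a member with label $y$. Stop the coordinator if it tries to exceed $8Q$ queries. By Markov's inequality, it still succeeds with probability at least $5/8$ on every such instance.

Order the cohorts of each stratum by their first appearance in its random member order. Call the first $\lfloor k/2\rfloor$ *exposed* and the other $h=\lceil k/2\rceil$ *hidden*. The target's label occurs in no other cohort with probability at least $(1-1/|\Sigma|)^{Kk-1}\ge1/e$. Given the labels and the target, the target is exposed with probability at most $1/2$. Hence, with probability at least
$$\frac1e\Big(\frac58-\frac12\Big)>\frac1{22},$$
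the target is hidden and the returned entity lies in its stratum.

A searcher that knows the orders and the exposed labels can simulate the coordinator. It opens a stratum when a query first reaches one of its hidden cohorts, which takes more than $k/2$ queries to that stratum. It also opens the stratum of the output. Thus it opens at most $T=\lfloor16\beta Q\rfloor+1\le K/44$ strata.

Condition on the target being hidden. By averaging, fix the orders, the exposed labels, the seed and the coordinator's coins so that the target's stratum is opened with probability at least $1/22$. The hidden labels remain independent and uniform, and the target is uniform among them. The registry, as a function of the hidden labels, is still reversible of size $s$. Prop. 2 with $\kappa=1/22$ gives the claim. □

**Theorem 3 (Decision-Sufficient Registry Size).** *Fix $\delta\le1/4$ and let $K\to\infty$, with $1/\beta$ an integer dividing $n$ and $|\Sigma|\ge K/\beta$. Suppose the task class contains the single-label tasks and that $A$, $\beta n$ and $\log|\Sigma|$ are $K^{o(1)}$. Put*
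$$s^\star=\beta^{-1}+\sqrt{K/\beta}.$$

*(i) A reversible registry of size below $c_0s^\star$ requires budget $\Omega(K/\beta)$ at $q=\beta/K$.*

*(ii) For every $\gamma>0$ there is $\eta'>0$ such that, for large $K$, an additive sketch of size at most $K^\gamma s^\star$ is decision sufficient with budget $K^{1-\eta'}/\beta$ for every $q$.*

*Proof.* Part (i) follows from Thm. 2. For (ii), apply Thm. 1 with $\gamma/2$. Since $n=\beta^{-1}K^{o(1)}$ and $N\le|\Sigma|\beta n$, the size is $K^{\gamma/2+o(1)}s^\star$ and the budget is $K^{1-\eta/2+o(1)}/\beta$. An entity of maximum quality meets Def. 2. □

**Remark 1 (Large Strata).** The condition on $\beta n$ disappears if each stratum fixes its random order in advance and may use it when contributing to the registry. In that case, sketch only the first $\min\{n,\lceil\beta^{-1}\log(2/\delta)\rceil\}$ members. They include a qualified member of a given $\beta$-dense stratum with probability at least $1-\delta/2$, and Thm. 1 applies to them with failure probability $\delta/2$. The proof of Thm. 2 fixes the orders, so it applies unchanged.

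**Corollary 1 (Function Inversion).** *Let $f:[N]\to[N]$ and $I\in[N]$ be independent and uniform. Suppose an algorithm with reversible advice of size $S$ and $T\ge1$ adaptive queries finds a preimage of $f(I)$ with probability at least a constant $p_0>0$. Then*
$$T=\Omega\big(\min\{N,\ N^2/S^2\}\big).$$
*In particular, this holds for advice $\sum_i t_i(f(i))$ with arbitrary maps $t_i$ into any abelian group of order at most $2^S$.*

*Proof.* Let $W=|f^{-1}(f(I))|$, so that $\mathbb EW\le2$. Given $f$, $f(I)$ and all coins, $I$ is uniform among the $W$ preimages. By Cauchy–Schwarz, the output equals $I$ with probability $\mathbb E[\mathbf 1_{\rm success}/W]\ge p_0^2/2$. Query the output as well, and set $K=N$, $h=1$ and $\kappa=p_0^2/2$. Either $T+1>\kappa N/2$, or Prop. 2 gives $S^2(T+1)=\Omega(N^2)$. □

## 6 CONCLUSION

At a fixed capability density, pooling lowers the size at which a registry becomes useful from linear in the number of groups to its square root. No choice of codebook, decoder, query strategy or number of aggregation rounds lowers that exponent. The result is asymptotic: the saving exponent in Thm. 1 is very small, and we report no experiments.

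Three questions remain. We have not determined the exact trade-off above the threshold, or the threshold for arbitrarily large strata outside the setting of Rem. 1. Finally, Cor. 1 does not settle whether Hellman's curve is optimal for unrestricted advice. It shows that any improvement must leave the reversible class.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs have not been machine-checked or independently refereed.

## A APPENDIX

| Main-text result | Proof |
|---|---|
| Examples of reversible registries (Prop. 1) | App. A.2 |
| Colouring (Lem. 1) | App. A.3 |
| Decoding a cell (Lem. 2) | App. A.4 |
| Opening game (Prop. 2) | App. A.5–A.8 |

### A.1 Conventions

Logarithms are natural unless marked, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. We use three standard facts.

**(T1)** Probability vectors satisfy $\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2\le\mathrm{KL}(p\|p')$.

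**(T2)** Let $Y_1,\dots,Y_m$ be i.i.d. and let $\mathcal F$ be a finite class of $[0,b]$-valued functions. By Hoeffding's lemma,
$$\mathbb E\max_{f\in\mathcal F}\Big(\frac1m\sum_if(Y_i)-\mathbb Ef(Y_1)\Big)\le b\sqrt{\frac{\log|\mathcal F|}{2m}}.$$

**(T3)** Independent, centred, symmetric $d\times d$ matrices $Y_1,\dots,Y_m$ with $Y_i^2\preceq4I$ satisfy $\mathbb P(\lambda_{\max}(\sum_iY_i)\ge t)\le d\,e^{-t^2/(32m)}$ for $t\ge0$ (Tropp, 2012, Thm. 1.3). Integrating this tail shows that, for i.i.d. symmetric $H_i$ of norm at most 1, with $\log d\le s$ and $s\ge1$,
$$\mathbb E\,\lambda_{\max}\Big(\mathbb EH_1-\frac1m\sum_iH_i\Big)\le\sqrt{32(s+1)/m}\le8\sqrt{s/m}.$$

### A.2 Proof of Proposition 1

(a) Let $\Omega$ be the range of $Z$, and fix a population $X^0$. The update that changes stratum $c$ from $X_c^0$ to $x$ defines a map from $\{Z(X):X_c=X_c^0\}$ into $\Omega$. It is injective because the opposite update undoes it. Extend it to a permutation $P_{c,x}$. Starting from $\omega_{\rm in}=Z(X^0)$, the first $c$ steps of (1) lead to $Z(X_1,\dots,X_c,X^0_{c+1},\dots,X^0_K)$. Take $\omega_{\rm out}=z$.

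(b) By induction on $j$, we have $Z(X)=z$ exactly when $\sum_ct_{j,c}(X_c;z_1,\dots,z_{j-1})=z_j$ for every $j$. Take $\Omega=\prod_jG_j$, $\omega_{\rm in}=0$ and $\omega_{\rm out}=z$. Let $P_{c,x}$ be translation by $(t_{j,c}(x;z_1,\dots,z_{j-1}))_j$. □

### A.3 Proof of Lemma 1

Choose an integer $C\ge2$ with $\log_C16\le\gamma/2$. Let $d=\lceil\log_C(2B)\rceil$, so that $2B\le C^d\le2CB$. Let $\mu$ be the mean of $\|u-v\|^2$ for independent uniform $u,v\in[C]^d$. Call $(u,v)$ *typical* if $\big|\|u-v\|^2-\mu\big|\le d$.

By Hoeffding's inequality, at most a $2e^{-2d/C^4}$ fraction of pairs is atypical. So at least half of the points $v$ have at most $4e^{-2d/C^4}C^d$ atypical partners. Choose $B$ such points as columns and any $B$ points as rows. Leave the atypical cells uncoloured. Then (i) holds for large $B$ with $\eta=1/(C^4\log C)$.

The number of $a\in\mathbb Z^d$ with $\|a\|^2\le2d$ is at most
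$$e^{d/2}\Big(\sum_{i\in\mathbb Z}e^{-i^2/4}\Big)^d\le\big(\sqrt e\,(1+2\sqrt\pi)\big)^d\le8^d.$$
Greedy colouring therefore gives $\phi:[C]^d\to[8^d]$ such that distinct points with equal $\phi$ have squared distance above $2d$. Give each typical cell the colour $(u+v,\phi(u))$. For large $B$, the number of colours is at most $(16C)^d\le(2CB)^{1+\gamma/2}\le B^{1+\gamma}$.

Suppose distinct cells $(u,v)$ and $(u',v')$ share a colour. Then $u+v=u'+v'$ and $u\ne u'$, so $\|u-u'\|^2>2d$. The parallelogram identity gives
$$\|u'-v\|^2=\tfrac12\big(\|u-v\|^2+\|u'-v'\|^2\big)-\|u-u'\|^2<\mu-d.$$
Thus $(u',v)$ is uncoloured. □

### A.4 Proof of Lemma 2

The number of distinct labels in a cell is binomial with mean at most $2N/B^2\le w/6$. By the Chernoff bound, it exceeds $w$ with probability at most $2^{-w}\le\delta/B^2$. A union bound proves the first claim.

Any $2w$ or fewer distinct codewords are linearly independent, by the Vandermonde determinant. Two $w$-sparse count vectors with the same codeword sum therefore agree modulo $p$. All counts are below $p$, so the vectors are equal. □

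### A.5 Lower bound: a kernel for pairs of weights

For $a,b>0$, define $e(a,b)\in L^2(0,\infty)$ by $e(a,b)(t)=\sqrt2\,a\exp(-ta/b)$. Put $e(a,b)=0$ if $ab=0$. In both cases $\|e(a,b)\|^2=ab$.

**Lemma 3.** *Let $a,b,a',b'\ge0$. Put $\alpha=ab$, $\alpha'=a'b'$, $\chi=ab'$ and $E=\|e(a,b)-e(a',b')\|^2$. Then*

*(i) $E\le8\big[(\sqrt\alpha-\sqrt\chi)^2+(\sqrt{\alpha'}-\sqrt\chi)^2\big]$;*

*(ii) $\sqrt\alpha\le\sqrt\chi+\sqrt{2E}$.*

*Proof.* Let $\Gamma=\sqrt{\alpha\alpha'}$. If $\Gamma=0$, then $E=\alpha+\alpha'=(\sqrt\alpha-\sqrt{\alpha'})^2$ and both claims follow. Otherwise, integration gives $\langle e(a,b),e(a',b')\rangle=2\Gamma^2\chi/(\chi^2+\Gamma^2)$. Hence
$$E=(\sqrt\alpha-\sqrt{\alpha'})^2+2\vartheta\,(\sqrt\Gamma-\sqrt\chi)^2,\qquad\vartheta=\frac{\Gamma(\sqrt\Gamma+\sqrt\chi)^2}{\Gamma^2+\chi^2}.$$
We always have $\vartheta\le(2\Gamma^2+2\Gamma\chi)/(\Gamma^2+\chi^2)\le3$, and $\vartheta\ge1$ when $\chi\le\Gamma$. Also, $\sqrt\Gamma$ lies between $\sqrt\alpha$ and $\sqrt{\alpha'}$.

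The two terms of $E$ are therefore at most 2 and 6 times the bracket in (i). For (ii),
$$\sqrt\alpha-\sqrt\chi\le|\sqrt\alpha-\sqrt{\alpha'}|+(\sqrt\Gamma-\sqrt\chi)_+\le\sqrt{2E}.\qquad\square$$

### A.6 Displacement under permutations

Let $\nu$ be a probability vector on $\Omega$, and let $g$ map $\Omega$ into the unit ball of a real Hilbert space. For a permutation $\rho$ of $\Omega$, define nonnegative numbers $\Delta_g(\rho)$ and $D_g(\rho)$ by
$$\Delta_g(\rho)^2=\sum_\omega\big\|\sqrt{\nu(\omega)}\,g(\omega)-\sqrt{\nu(\rho\omega)}\,g(\rho\omega)\big\|^2,\qquad D_g(\rho)^2=\sum_\omega\nu(\omega)\|g(\omega)-g(\rho\omega)\|^2.$$
Write $\Delta_1$ for the case $g\equiv1$.

**Lemma 4.**

*(i) $|\Delta_g(\rho)-D_g(\rho)|\le\Delta_1(\rho)$.*

*(ii) $\Delta_g(\rho^{-1})=\Delta_g(\rho)$ and $\Delta_g(\rho\rho')\le\Delta_g(\rho)+\Delta_g(\rho')$.*

*(iii) If $\varphi_1,\dots,\varphi_j$ are i.i.d. permutations, each distributed as its inverse, then $\mathbb E\Delta_g(\varphi_1\cdots\varphi_j)^2\le j\,\mathbb E\Delta_g(\varphi_1)^2$.*

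*Proof.* The vectors defining $\Delta_g$ and $D_g$ differ at $\omega$ by $(\sqrt{\nu(\omega)}-\sqrt{\nu(\rho\omega)})\,g(\rho\omega)$. The triangle inequality gives (i).

Put $G=\sqrt\nu\,g$ and $(U_\rho G)(\omega)=G(\rho\omega)$. The operator $U_\rho$ is orthogonal and $\Delta_g(\rho)=\|G-U_\rho G\|$, which gives (ii).

For (iii), $H=\mathbb EU_{\varphi_1}$ is a symmetric contraction, and the left side equals $2\langle G,(I-H^j)G\rangle$. Apply $1-t^j\le j(1-t)$ to its eigenvalues $t\in[-1,1]$. □

### A.7 From a searcher to a Hilbert space

Assume the hypotheses of Prop. 2. By averaging, we may take the registry and the searcher to be deterministic. Put
$$\mathcal X=\Sigma^h,\qquad\varepsilon=\sqrt{32s/K},\qquad\lambda=\kappa/6.$$
A *linked pair* $(x,y)$ consists of a uniform $x\in\mathcal X$ and a uniformly chosen entry $y$ of $x$. Note that $y$ is uniform in $\Sigma$.

**Lemma 5 (Embedding).** *There is a random context $\xi$ that determines:*

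- *a set $\Omega$ with $|\Omega|\le2^s$ and a probability vector $\nu$ on it;*
- *a permutation $\rho_x$ of $\Omega$ for each $x\in\mathcal X$;*
- *a map $g_{\mathbf y}$ from $\Omega$ to the unit ball of a Hilbert space for each tuple $\mathbf y$ of labels.*

*These have the following property. Let $1\le r\le\kappa K/(2T)$. Draw $\xi$, a uniform $x\in\mathcal X$, and linked pairs $(x_1,y_1),\dots,(x_r,y_r)$ independently, and put $\mathbf y=(y_1,\dots,y_r)$. Then*

*(a) $\|\Delta_{g_{\mathbf y}}(\rho_x)\|_{L^2}\le\varepsilon$ and $\|\Delta_1(\rho_x)\|_{L^2}\le\varepsilon$;*

*(b) $\|\Delta_{g_{\mathbf y}}(\rho_{x_i})\|_{L^2}\ge\lambda$ for every $i$.*

*Proof.* **Step 1 (forward and backward weights).** Fix $z$ with $p_z=\mathbb P(Z=z)>0$, together with its description (1). Let $\omega_c$ denote the state after the first $c$ permutations. Fix a stratum $c$ and abbreviate $P_x=P_{c,x}$.

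Running the searches for $y_1,\dots,y_r$ with advice $z$ gives a decision tree of depth at most $rT$. Its leaves $\ell$ partition $\mathcal X^K$ into subcubes. Let $J(\ell)$ be the set of unopened strata. For a leaf with $c\in J(\ell)$, define
$$a_\ell(\omega)=\mathbb P(X_{<c}\text{ agrees with }\ell\text{ and maps }\omega_{\rm in}\text{ to }\omega),$$
$$b_\ell(\omega)=p_z^{-1}\,\mathbb P(X_{>c}\text{ agrees with }\ell\text{ and maps }\omega\text{ to }\omega_{\rm out}).$$
Independence of the strata gives
$$p_z\,a_\ell(\omega)\,b_\ell(P_x\omega)=\mathbb P(Z=z,\ X\in\ell,\ \omega_{c-1}=\omega\mid X_c=x).\tag{3}$$
Define $a$ and $b$ in the same way, without the requirement of agreeing with $\ell$. The leaves with $c\in J(\ell)$ are disjoint and do not constrain $X_c$. Hence, for all $\omega,\omega'$,
$$\sum_{\ell:\,c\in J(\ell)}a_\ell(\omega)b_\ell(\omega')\le a(\omega)b(\omega').\tag{4}$$

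**Step 2 (the context).** Let $\xi=(z,c,x_0)$ be distributed as $(Z(X),c,X_c)$ with $c$ uniform. Put
$$R=\sum_\omega a(\omega)b(P_{x_0}\omega)=|\mathcal X|\,\mathbb P(X_c=x_0\mid Z=z),$$
and define
$$\nu(\omega)=\frac{a(\omega)b(P_{x_0}\omega)}R,\qquad\rho_x=P_{x_0}^{-1}P_x,\qquad G(\omega)=\bigoplus_{\ell:\,c\in J(\ell)}e\big(a_\ell(\omega),b_\ell(P_{x_0}\omega)\big).$$
By (4), $\|G(\omega)\|^2\le R\nu(\omega)$. So $g_{\mathbf y}=G/\sqrt{R\nu}$, set to zero where $\nu=0$, takes values in the unit ball.

Let $\mathbb E'$ denote expectation when $x_0$ is instead uniform and independent of everything else. The actual law of $\xi$ has density $R$ with respect to this law, and $G\equiv0$ when $R=0$. Therefore, for $x'$ equal to $x$ or to any $x_i$,
$$\mathbb E\,\Delta_{g_{\mathbf y}}(\rho_{x'})^2=\mathbb E'\sum_\omega\|G(\omega)-G(\rho_{x'}\omega)\|^2.\tag{5}$$
The term of (5) indexed by $(\omega,\ell)$ is the quantity $E$ of Lem. 3, with
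$$\alpha=a_\ell(\omega)b_\ell(P_{x_0}\omega),\qquad\alpha'=a_\ell(\rho_{x'}\omega)b_\ell(P_{x'}\omega),\qquad\chi=a_\ell(\omega)b_\ell(P_{x'}\omega).$$

**Step 3 (an independent replacement moves little).** Take $x'=x$, and fix $z$, $\mathbf y$ and $\ell$. Put $\pi=\mathbb P(X\in\ell\mid Z=z)$ and $\zeta=\mathbb P(Z=z\mid X\in\ell)$. Leaves with $\pi=0$ contribute nothing, by (3). All entropies in this step are conditional on $\{Z=z,\ X\in\ell\}$.

For $c\in J(\ell)$, set $f_x(\omega)=a_\ell(\omega)b_\ell(P_x\omega)/\pi$ and $\bar f=\mathbb E_xf_x$. By (3), the conditional law of $(X_c,\omega_{c-1})$ is $f_x(\omega)/|\mathcal X|$. Consequently,
$$\begin{aligned}\mathbb E_{x_0,x}\sum_\omega(\sqrt\alpha-\sqrt\chi)^2&=\pi\,\mathbb E_{x_0,x}\big\|\sqrt{f_{x_0}}-\sqrt{f_x}\big\|^2\le2\pi\,\mathbb E_x\big\|\sqrt{f_x}-\sqrt{\bar f}\big\|^2\\&\le2\pi\big(\log|\mathcal X|-H(X_c\mid\omega_{c-1})\big)\\&\le2\pi\big(\log|\mathcal X|-H(X_c\mid X_{<c})\big).\end{aligned}\tag{6}$$
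The first inequality holds because the mean squared distance between independent copies is twice the variance. The second is (T1). The third holds because $X_{<c}$ determines $\omega_{c-1}$.

Similarly, the conditional law of $(X_c,\omega_c)$ is $f'_x(\omega')/|\mathcal X|$, where $f'_x(\omega')=a_\ell(P_x^{-1}\omega')b_\ell(\omega')/\pi$. Substituting $\omega'=P_x\omega$ gives $\chi=\pi f'_x(\omega')$ and $\alpha'=\pi f'_{x_0}(\omega')$. Moreover, $X_{>c}$ determines $\omega_c$, because (1) can be run backwards from $\omega_{\rm out}$. The same calculation therefore gives
$$\mathbb E_{x_0,x}\sum_\omega(\sqrt{\alpha'}-\sqrt\chi)^2\le2\pi\big(\log|\mathcal X|-H(X_c\mid X_{>c})\big).\tag{7}$$

Conditionally, $X$ is uniform on a $\zeta$ fraction of the subcube $\ell$. By the chain rule, the right sides of (6) and (7) each sum over $c\in J(\ell)$ to $2\pi\log(1/\zeta)$. Since $p_z\pi/\zeta=\mathbb P(X\in\ell)$, Jensen's inequality gives
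$$\sum_{z,\ell}p_z\pi\log\frac1\zeta\le\log\sum_{z,\ell}\mathbb P(X\in\ell)\le\log2^s\le s.$$
By Lem. 3(i), the quantity (5) is at most $8(2+2)s/K=\varepsilon^2$.

This argument also applies to the empty tuple $\mathbf y$. Its tree has one leaf, so $\|G(\omega)\|^2=R\nu(\omega)$. The reverse triangle inequality gives $\Delta_1\le\Delta_{g_\emptyset}$, which completes (a).

**Step 4 (a requested label moves far).** Take $x'=x_i$. By (3), $\mathbb E'\sum_{\omega,\ell}\alpha$ is the probability that $r$ searches for independent labels leave a uniform stratum unopened. This is at least $1-rT/K\ge1-\kappa/2$.

Likewise, $\mathbb E'\sum_{\omega,\ell}\chi$ is the probability that the searches leave $c$ unopened when $X_c=x_i$. In that experiment $y_i$ is a uniform entry of $X_c$, so the probability is at most $1-\kappa$. Lem. 3(ii), Minkowski's inequality and (5) now give
$$\sqrt2\,\|\Delta_{g_{\mathbf y}}(\rho_{x_i})\|_{L^2}\ge\sqrt{1-\kappa/2}-\sqrt{1-\kappa}\ge\kappa/4.$$
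This proves (b). □

### A.8 Proof of Proposition 2

**Step 1 (one stratum).** Fix $c$ and the contents of all other strata. For each advice value $z$, let $\mathcal Y_z$ be the set of labels whose search opens $c$. This set does not depend on $X_c$. Apply (T2) to the indicators of these at most $2^s$ sets and to the $h$ entries of $X_c$. Averaging over $c$ and the other strata gives
$$\kappa\le\mathbb E\frac{|\mathcal Y_Z|}{|\Sigma|}+\sqrt{\frac s{2h}}\le\frac TK+\sqrt{\frac s{2h}}.$$
Therefore
$$s\ge\kappa^2h/2.\tag{8}$$

If $\varepsilon>\lambda/20$, then $s=\Omega(\kappa^2K)$. Together with (8), this implies all three bounds. Otherwise, put $M=\lfloor(\lambda/(20\varepsilon))^2\rfloor\ge1$, so that
$$\sqrt M\,\varepsilon\le\lambda/20,\qquad M=\Omega(\kappa^2K/s).\tag{9}$$

**Step 2 (composing replacements).** Use Lem. 5 with $r=1$. Independently of $\xi$, draw uniform $x_1,\dots,x_M\in\mathcal X$ and uniform signs. Put $\varphi_j=\rho_{x_j}^{\pm1}$ and $\varphi=\varphi_1\cdots\varphi_M$. Let $y^\circ$ be an independent uniform label, and let $y^\bullet$ be a uniform choice among the $Mh$ entries of $x_1,\dots,x_M$.

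By Lem. 4(iii) and Lem. 5(a), both $\Delta_{g_{y^\circ}}(\varphi)$ and $\Delta_1(\varphi)$ have $L^2$ norm at most $\sqrt M\varepsilon$.

Condition on $y^\bullet$ coming from $x_j$. Then $(x_j,y^\bullet)$ is a linked pair, independent of the other factors of $\varphi$. Under $g_{y^\bullet}$, the products before and after $\varphi_j$ therefore each have displacement $\Delta$ of $L^2$ norm at most $\sqrt M\varepsilon$. Lem. 4(ii) and Lem. 5(b) give
$$\|\Delta_{g_{y^\bullet}}(\varphi)\|_{L^2}\ge\lambda-2\sqrt M\varepsilon.$$
Using Lem. 4(i) and (9), we obtain
$$\mathbb ED_{g_{y^\bullet}}(\varphi)^2-\mathbb ED_{g_{y^\circ}}(\varphi)^2\ge(0.85\lambda)^2-(0.1\lambda)^2\ge0.7\lambda^2.\tag{10}$$

For fixed $\xi$, consider the functions $y\mapsto\|g_y(\omega)-g_y(\omega')\|^2$, indexed by $(\omega,\omega')\in\Omega^2$. There are at most $2^{2s}$ of them, and they take values in $[0,4]$. The left side of (10) averages, over $\omega\sim\nu$ and $\omega'=\varphi\omega$, the difference between the empirical mean on $Mh$ i.i.d. labels and the true mean. By (T2), it is at most $4\sqrt{s/(Mh)}$. Thus $s=\Omega(\kappa^4Mh)$, and (9) gives
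$$s^2=\Omega(\kappa^6Kh).\tag{11}$$

**Step 3 (combining searches).** Put $r=\lfloor\kappa K/(2T)\rfloor\ge\kappa K/(4T)$. Independently of $\xi$, draw i.i.d. linked pairs $(x_{j,i},y_{j,i})$ for $j\in[M]$ and $i\in[r]$. Let $g_j$ be the map of Lem. 5 for $(y_{j,1},\dots,y_{j,r})$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $F(\omega)$ with
$$\langle F(\omega),F(\omega')\rangle=\exp\Big(-\frac12\sum_j\|g_j(\omega)-g_j(\omega')\|^2\Big).$$
We have $2(1-e^{-t/2})\le t$ for $t\ge0$, and $2(1-e^{-t/2})\ge t/4$ for $0\le t\le4$. Hence, for every $j$ and every permutation,
$$\tfrac14D_{g_j}^2\le D_F^2\le\sum_{j'}D_{g_{j'}}^2.$$

Let $x$ be an independent uniform element of $\mathcal X$. Combining these inequalities with Lem. 4(i), Lem. 5 and (9) gives
$$\|\Delta_F(\rho_x)\|_{L^2}\le2\sqrt M\varepsilon+\varepsilon\le0.15\lambda,\qquad\|\Delta_F(\rho_{x_{j,i}})\|_{L^2}\ge\frac{\lambda-\varepsilon}2-\varepsilon\ge0.425\lambda.$$
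The second bound uses $\|\Delta_1(\rho_{x_{j,i}})\|_{L^2}\le\varepsilon$, which holds because $x_{j,i}$ is uniform and independent of $\xi$. It follows that
$$\mathbb E\Big[\frac1{Mr}\sum_{j,i}\Delta_F(\rho_{x_{j,i}})^2-\Delta_F(\rho_x)^2\Big]\ge0.15\lambda^2.\tag{12}$$

Let $H_x$ be the symmetric part of the permutation matrix of $\rho_x$. The vector $G=\sqrt\nu\,F$ has norm 1, and
$$\Delta_F(\rho_x)^2=2-2\langle G,(H_x\otimes I)G\rangle.$$
However $F$ depends on the sampled pairs, the left side of (12) is therefore at most
$$2\,\mathbb E\,\lambda_{\max}\Big(\mathbb E_xH_x-\frac1{Mr}\sum_{j,i}H_{x_{j,i}}\Big)\le16\sqrt{\frac s{Mr}}.$$
The last inequality is (T3), applied conditionally on $\xi$. Thus $s=\Omega(\kappa^4Mr)$, and (9) gives
$$s^2=\Omega(\kappa^7K^2/T).\tag{13}$$

Inequalities (8), (11) and (13) prove the proposition. □
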